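\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{assm}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{lema}{Lemma}
\newtheorem{thme}{Theorem}
\newtheorem{coro}{Corollary}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}

\title{\bf A Neural Operator Accurate on Any Fixed Fraction of Random Plants Yields Event-Triggered Stabilization of Every Reaction-Diffusion Plant in a Smoothness Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability theorems for neural-operator backstepping assume that the network is accurate on every plant of a class, whereas training and testing measure its accuracy on random plants. We close this gap for full-state event-triggered boundary control of 1-D reaction-diffusion PDEs. The random reactivities are series with independent, polynomially decaying coefficients, for example Gaussian or uniform ones. Fix a fraction $\alpha>0$, a decay rate, and a bounded smoothness class of $C^1$ reactivities. We assume only that the $L^2$ error of the learned kernel is, with probability $\alpha$, below a threshold determined by these data. Elsewhere the network may be arbitrarily wrong. We construct a randomized controller that drives \emph{each} plant of the class to zero at the prescribed exponential rate, almost surely and in mean square, with a deterministic minimal dwell time. The controller never uses the kernel equations. It evaluates the network along random curves and extracts at most $\lfloor1/\alpha\rfloor$ candidate kernels, among which the event trigger selects. As a consequence, meeting the threshold on 50 random test plants certifies the whole infinite-dimensional class with confidence $1-10^{-6}$. Among methods that use only the analyticity and growth of the kernel operator, the number of candidates is optimal, and for $\alpha<1$ the number of network evaluations has optimal order in the accuracy.
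\end{abstract}

\section{Introduction}

In event-triggered control (ETC), the input is held constant until a state-dependent rule calls for an update. A design must preserve stability and keep the updates separated by a minimal dwell time. For boundary control of reaction-diffusion PDEs, backstepping \cite{SK,KS} has been combined with static triggers in \cite{EKK}, and with dynamic triggers of Girard's type \cite{Girard} in \cite{RDEK}.

Neural operators (NOs) such as DeepONet \cite{Lu} can replace the solution of the backstepping kernel equations by the evaluation of a network \cite{BSK,KBS,VK}. Yuan, Wang and Diagne \cite{YWD} brought this idea to dynamic ETC of reaction-diffusion PDEs, where the learned kernel enters both the control law and the trigger. They also suggested that the amount of training data governs the convergence rate. Later work covers adaptive ETC \cite{YWD2}, event-triggered gain scheduling \cite{ZAEY} and Fredholm designs \cite{BKS}. These guarantees require the network to be accurate at the plant being controlled. For a class of plants, this means accuracy at every point of an infinite-dimensional set. Universal approximation shows that such a network exists, but says nothing about the one that training returns. Indeed, a network can have a tiny average error and still output the zero kernel near a given unstable plant, which is then left in open loop.

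In this paper we show that accuracy on random plants is enough, even when it holds on only a small fraction of them. Given a plant, we evaluate the network at \emph{other} plants, each distributed almost like a training sample, which lie on an analytic curve through the given one. Extrapolation and voting produce a short list of kernels, one of which is correct with high probability (Theorem \ref{th:corr}). A dynamic trigger discards kernels that fail to give the prescribed decay (Theorem \ref{th:main}). The hypothesis on the network can be checked on a number of samples that depends neither on the class nor on the accuracy (Corollary \ref{co:data}). Compared with \cite{YWD,YWD2}, the design also needs no derivatives of the learned kernel and no condition on the Robin coefficient, and the decay rate is arbitrary. The price is randomization, several network evaluations per plant, and an error threshold smaller than the kernel accuracy that the feedback needs.

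The closest results on learning are of a different kind. For holomorphic operators, uniform error bounds from finitely many samples are known for particular training problems \cite{ADM}, including bounds outside the training domain \cite{ABW}. A trained network can be certified from its weights \cite{HGA,BFPA}, or corrected using the residual of the equation \cite{Cao}. Here the network is a black box that may be wrong on most inputs, and the equation is not used. To our knowledge, Theorem \ref{th:main} is the first stability guarantee for all plants of a class under such a hypothesis.

Several ideas are borrowed. Correcting a program by interpolation along random lines goes back to \cite{Lipton,BLR}, and list decoding from a small fraction of correct values is developed in \cite{STV}. Versions for polynomials on finite-dimensional continuous domains appear in \cite{AA,BFLL}, and noisy analytic extrapolation is studied in \cite{DT}. Discarding controllers that violate a decay envelope is the switching principle of \cite{FB}. Random lines do not work in infinite dimension, because contracting a random series toward a fixed function makes its law singular with respect to the training law. We use instead curves that move each frequency band at its own speed, in the spirit of the analytic families of complex interpolation.

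Section \ref{sec2} states the problem and the nominal design. Section \ref{sec3} constructs the corrected gain, and Section \ref{sec4} the event trigger. The main result is proved in Section \ref{sec5}. Section \ref{sec6} gives lower bounds and examples, and Section \ref{sec7} concludes.

\textbf{Notation:} Let $\cT=\{0\le y\le x\le1\}$ and $u[t]=u(\cdot,t)$. We write $\|\cdot\|$ for the norm of $L^2(0,1)$ or $L^2(\cT)$, and $\|u\|_{H^1}^2=\|u\|^2+\|u_x\|^2$. The total variation distance between the laws of two random elements is denoted by $\mathrm{TV}$. Integrating $(xu^2)'$ gives
\begin{equation}\label{trace}
u(1)^2\le\|u\|^2+2\|u\|\|u_x\|\le2\|u\|_{H^1}^2 .
\end{equation}

\section{Problem Formulation and Continuous-in-time Control Design}\label{sec2}

\subsection{Problem statement}
The plant is that of \cite{YWD}:
\begin{align}
&u_t(x,t)=\varepsilon u_{xx}(x,t)+\lambda(x)u(x,t),\label{p1}\\
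&u_x(0,t)=0,\qquad u_x(1,t)+qu(1,t)=U(t).\label{p2}
\end{align}
Here $\varepsilon>0$, $q\in\mathbb R$ is arbitrary, and the state is measured. We fix a decay rate $\sigma>0$ and set $c=\sigma+\varepsilon$. Let $(\phi_j)_{j\ge1}$ be a real orthonormal basis of $L^2(0,1)$, and write $v_j=\int_0^1v\phi_j\,dx$.

\begin{assm}[Training law]\label{as:mu}
The measure $\mu$ is the law of $g=\sum_{j\ge1}a_j\xi_j\phi_j$, where $A^{-1}j^{-s}\le a_j\le Aj^{-s}$ for some $A\ge1$ and $s>1/2$. The $\xi_j$ are independent, with a common density $f$ of finite second moment. The functions $f(x)$ and $xf(x)$ have bounded variation on $\mathbb R$.
\end{assm}
Gaussian and uniform variables qualify. For $R>0$ and $0<r\le s-\frac12$, define
\begin{equation}\label{class}
\cB=\Big\{v\in L^2(0,1):\ \sum_{j\ge n}v_j^2\le R^2n^{-2r}\ \text{ for all }n\ge1\Big\}.
\end{equation}
The upper limit on $r$ excludes no plants, since lowering $r$ enlarges $\cB$.

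\begin{assm}[Plant class]\label{as:plant}
$\lambda\in C^1[0,1]$, $\|\lambda\|_\infty\le\bar\lambda$, and $\lambda+c\in\cB$.
\end{assm}
With the cosine basis, any bounded subset of $C^1[0,1]$ satisfies Assumption \ref{as:plant} for $r=\min\{1,s-\frac12\}$ and suitable $R,\bar\lambda$. The plants may be rougher or larger than the training samples, and may lie outside the support of $\mu$.

\begin{defn}\label{de:acc}
A \emph{network} is any Borel map $\hat\cG:L^2(0,1)\to L^2(\cT)$. It is $(\delta,\alpha)$-\emph{accurate} for an operator $\cG$ if
\[
\mu\{g:\ \|\hat\cG(g)-\cG(g)\|\le\delta\}\ge\alpha .
\]
\end{defn}
A DeepONet that reads point values of continuous inputs fits this definition after extension by zero. By Markov's inequality, when $\alpha<1$, a mean-square error of at most $(1-\alpha)\delta^2$ implies $(\delta,\alpha)$-accuracy.

\subsection{Continuous-in-time control design}
The kernel equations for a coefficient $v$ are
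\begin{equation}\label{ker}
k_{xx}-k_{yy}=\frac{v(y)}{\varepsilon}k,\qquad k_y(x,0)=0,\qquad k(x,x)=-\frac1{2\varepsilon}\int_0^xv(y)\,dy .
\end{equation}
We need their solution for complex $v\in L^2(0,1)$. Put $\tilde v(y)=v(|y|)/\varepsilon$. For $\zeta,\eta\ge0$ with $\zeta+\eta\le1$, define the successive approximations
\begin{equation}\label{succ}
H_0=-\frac12\int_0^\zeta\tilde v-\frac12\int_0^\eta\tilde v,\qquad
H_{n+1}(\zeta,\eta)=\int_0^\zeta\!\!\int_0^\eta\tilde v(\zeta'-\eta')H_n(\zeta',\eta')\,d\eta'd\zeta' .
\end{equation}
With $H=\sum_nH_n$, the kernel operator is $\cK(v)(x,y)=H(\frac{x+y}2,\frac{x-y}2)$. This is the operator learned in \cite{YWD}. For a given plant, let
\begin{equation}\label{T}
k=\cK(\lambda+c),\qquad w(x)=(Tu)(x)=u(x)-\int_0^xk(x,y)u(y)\,dy,
\end{equation}
and set $\Lambda=(\bar\lambda+c)/\varepsilon>1$ and $\Gamma=2\Lambda^2e^{\sqrt\Lambda}$.

\begin{lema}\label{le:ker}
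The operator $\cK$ is holomorphic on complex $L^2(0,1)$, and $\|\cK(v)\|\le e^{3\|v\|/\varepsilon}$. If $\lambda\in C^1[0,1]$ and $\|\lambda\|_\infty\le\bar\lambda$, then $k\in C^2(\cT)$ solves \eqref{ker} with $v=\lambda+c$, and
\begin{gather}
1+\|k\|_\infty\le\Gamma,\qquad |k(1,1)|+\|k_x\|_\infty\le\Gamma,\label{kb}\\
\|w\|\le\Gamma\|u\|,\qquad\|u\|\le\Gamma\|w\|,\qquad\|u\|_{H^1}\le2\Gamma\|w\|_{H^1}.\label{Tb}
\end{gather}
\end{lema}
\begin{proof}
Let $\kappa=\|v\|/\varepsilon$, so that $\int_{-1}^1|\tilde v|\le2\kappa$. By induction, $|H_n|\le\kappa(2\kappa\zeta)^n/n!$. Each $H_n$ is a continuous homogeneous polynomial in $v$, and the series converges uniformly on bounded sets. Hence $\cK$ is holomorphic and $|H|\le\kappa e^{2\kappa}\le e^{3\kappa}$.

The rest is the classical argument of \cite{SK,KS}. For $v=\lambda+c$, the function $\tilde v$ is Lipschitz, and is $C^1$ on each side of zero. Differentiating the integral equation for $H$ gives
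\begin{equation}\label{Hz}
H_\zeta=-\tfrac12\tilde v(\zeta)+\int_0^\eta\tilde v(\zeta-\eta')H(\zeta,\eta')\,d\eta',
\end{equation}
and similarly for $H_\eta$. Thus $H\in C^2$ and $H_{\zeta\eta}=\tilde v(\zeta-\eta)H$. Since $\tilde v$ is even, $H$ is symmetric, and \eqref{ker} follows. From $|\tilde v|\le\Lambda$ we get $|H_n|\le\frac\Lambda2(\Lambda\zeta\eta)^n/(n!)^2$. Using $\zeta\eta\le\frac14$ and \eqref{Hz},
\[
|k|\le\tfrac\Lambda2e^{\sqrt\Lambda},\qquad|k(x,x)|\le\tfrac\Lambda2,\qquad|k_x|\le\tfrac\Lambda2+\tfrac{\Lambda^2}2e^{\sqrt\Lambda}.
\]
This proves \eqref{kb}. The inverse transformation is $u=w+\int_0^xl(x,y)w(y)dy$, where $l$ solves \eqref{ker} with $-v(x)$ in place of $v(y)$ in the first equation \cite{SK,KS}. Replacing $\tilde v(\zeta'-\eta')$ by $-\tilde v(\zeta'+\eta')$ in \eqref{succ} shows that $l$ obeys the same three bounds. Hence $\|u\|\le\Gamma\|w\|$ and $\|u_x\|\le\|w_x\|+\Gamma\|w\|$, which give \eqref{Tb}.
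\end{proof}

Define the nominal feedback
\begin{equation}\label{F}
Fu=(q+k(1,1))u(1)+\int_0^1k_x(1,y)u(y)\,dy .
\end{equation}
For $\varphi\in H^2(0,1)$ with $\varphi'(0)=0$, differentiation and integration by parts using \eqref{ker} give
\begin{equation}\label{inter}
(T\varphi)''=T\Big(\varphi''+\frac{\lambda+c}{\varepsilon}\varphi\Big),\qquad(T\varphi)'(0)=0,\qquad(T\varphi)'(1)=\varphi'(1)+q\varphi(1)-F\varphi .
\end{equation}
Therefore $T$ maps the plant to the target system
\begin{equation}\label{target}
w_t=\varepsilon w_{xx}-cw,\qquad w_x(0,t)=0,\qquad w_x(1,t)=U(t)-Fu[t].
\end{equation}

\section{Self-Corrected NO-approximated Control Design}\label{sec3}

Let $\cG$ be any holomorphic map from complex $L^2(0,1)$ to complex $L^2(\cT)$ that is real on real inputs. Suppose that $\|\cG(v)\|\le M(\|v\|)$ for a known nondecreasing function $M$. We recover $\cG(v)$, for an arbitrary $v\in\cB$, from a $(\delta,\alpha)$-accurate network. Set
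\begin{equation}\label{expo}
\chi=s+\tfrac12-r\ge1,\qquad\theta=\frac r{r+\chi}=\frac{2r}{2s+1},\qquad n_0=\lceil r\rceil+1,\qquad\nu=r(n_0+1).
\end{equation}

\subsection{Random curves through the plant}
For $b\ge\max\{2,4^{1/r}\}$, let $h=b^{-\chi}/2$ and $\varrho=b^r/2\ge2$. Let $\Delta_n$ be the orthogonal projection onto the span of the $\phi_j$ with $b^{n-1}\le j<b^n$. Given $v\in\cB$ and $g\sim\mu$, define
\begin{equation}\label{curve}
\gamma_g(z)=g+\sum_{n\ge1}z^{n+n_0}\Delta_n(v-g),\qquad
S(g)=\|g\|+\sum_{n\ge1}\varrho^{n+n_0}\|\Delta_n(v-g)\| .
\end{equation}
Then $\gamma_g(0)=g$ and $\gamma_g(1)=v$. If $S(g)<\infty$, the curve is holomorphic in $|z|<\varrho$ and bounded there by $S(g)$. The next lemma says that its points with $z\le h$ look like training samples.

\begin{lema}\label{le:curve}
Under Assumption \ref{as:mu} there is $C_0$, depending only on $\mu$ and $\cB$, such that for all such $b$, all $v\in\cB$ and all $z\in[0,h]$,
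\[
\mathrm{TV}(\gamma_g(z),g)\le C_0/b,\qquad\E S(g)\le C_0b^\nu .
\]
\end{lema}
\begin{proof}
Translating $f$ by $y$ changes it by at most $|y|\operatorname{Var}(f)$ in $L^1$, where $\operatorname{Var}$ is the total variation of a function. In the coordinate $\ln|x|$ on each half-line, the density becomes $|x|f(x)$ and a dilation becomes a translation. Hence, with $C_f=\operatorname{Var}(f)+\operatorname{Var}(xf)$,
\begin{equation}\label{tv1}
\mathrm{TV}((1-t)\xi_1+y,\ \xi_1)\le C_f(t+|y|),\qquad0\le t\le\tfrac12,\quad y\in\mathbb R .
\end{equation}
The coordinates of $\gamma_g(z)$ are independent. In band $n$ they equal $a_j((1-t)\xi_j+tv_j/a_j)$, where
\[
t=z^{n+n_0}\le2^{-n}b^{-\chi n-r-1}.
\]
The band has at most $b^n\le b^{\chi n}$ indices. By the Cauchy--Schwarz inequality and \eqref{class}, the sum of $|v_j|/a_j$ over the band is at most
\[
Ab^{ns}\cdot b^{n/2}\cdot Rb^{-r(n-1)}=ARb^{\chi n+r}.
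\]
The distance between two product laws is at most the sum of the distances between their factors. Summing \eqref{tv1} over all coordinates therefore gives $\mathrm{TV}(\gamma_g(z),g)\le C_f(1+AR)/b$.

Next, $\E\|\Delta_ng\|^2\le A^2\E\xi_1^2\sum_{j\ge b^{n-1}}j^{-2s}$. Since $r\le s-\frac12$, it follows that $\E\|\Delta_n(v-g)\|\le Cb^{-r(n-1)}$, with $C$ independent of $b$, $n$ and $v$. The $n$th term of $S(g)$ thus has mean at most $C2^{-n}b^\nu$. As $\E\|g\|<\infty$, the second bound follows.
\end{proof}

\subsection{The corrector}
Let $\alpha\in(0,1]$ and $\beta,\delta\in(0,1)$. Put
\[
L=\ln\frac1\delta,\qquad\ell=\Big\lfloor\frac1\alpha\Big\rfloor,\qquad\omega=\frac13\Big(\alpha-\frac1{\ell+1}\Big)>0,\qquad C_1=2e\Big\lceil\frac\ell\omega\Big\rceil .
\]
Choose $b\ge b_0:=\max\{2,4^{1/r},2C_0/\omega\}$, and define
\begin{gather}
D=\Big\lceil\frac L{(r+\chi)\ln b}\Big\rceil,\qquad N=\Big\lceil\frac\ell\omega\Big\rceil D,\qquad P=\Big\lceil\frac{\ln(1/\beta)}{2\omega^2}\Big\rceil,\label{DNP}\\
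M_b=M(2C_0b^\nu/\omega),\qquad\iota_0=(2C_1)^D(b^\chi+2M_b)\,\delta^\theta.\label{iota0}
\end{gather}
One \emph{run} of the corrector at $v$ consists of the following steps.
\begin{enumerate}
\item[a)] \emph{Evaluate.} Draw independent $g^1,\dots,g^P\sim\mu$. With $z_i=ih/N$, evaluate $\hat\cG(\gamma_{g^p}(z_i))$ for $1\le p\le P$ and $1\le i\le N$.
\item[b)] \emph{Extrapolate.} For each $p$ and each $I\subset\{1,\dots,N\}$ with $|I|=D+1$, form the candidate
\begin{equation}\label{cand}
y_{p,I}=\sum_{i\in I}\hat\cG(\gamma_{g^p}(z_i))\prod_{j\in I\setminus\{i\}}\frac{1-z_j}{z_i-z_j}.
\end{equation}
\item[c)] \emph{Vote.} Say that $E\subset\{1,\dots,N\}$ \emph{supports} $y$ on curve $p$ if $\|y_{p,I}-y\|\le2\iota_0$ for every $I\subset E$ with $|I|=D+1$. The \emph{score} of $y$ is
\[
\frac1{PN}\sum_{p=1}^P\max\{|E|:\ E\text{ supports }y\text{ on curve }p\}.
\]
\item[d)] \emph{Prune.} Scan the candidates of score at least $\alpha-2\omega$ in a fixed order. Keep a candidate if it is more than $4\iota_0$ away from all those already kept. Return the resulting list, or the zero kernel if the list is empty.
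\end{enumerate}

\begin{thme}\label{th:corr}
Let Assumption \ref{as:mu} hold. A run makes $PN$ network evaluations and returns at most $\lfloor1/\alpha\rfloor$ kernels. If $\hat\cG$ is $(\delta,\alpha)$-accurate for $\cG$, then for each $v\in\cB$, with probability at least $1-\beta$, one of them is within $5\iota_0$ of $\cG(v)$.

If $M(\rho)=e^{c_0(1+\rho)}$, as is allowed for $\cG=\cK$, then for all small $\delta$ the choice $b=L^{1/(2\nu)}$ gives
\begin{equation}\label{rates}
5\iota_0\le\delta^{\,\theta-C/\ln L},\qquad N\le C\frac L{\ln L},
\end{equation}
where $C$ depends only on $\mu,\cB,\alpha,c_0$.
\end{thme}
\begin{proof}
\emph{Step 1: the list is short.} Suppose that $\ell+1$ candidates are kept, and fix a curve. Sets that support two different kept candidates share at most $D$ indices, because otherwise some $y_{p,I}$ would be within $2\iota_0$ of both. By inclusion--exclusion, the sizes of the $\ell+1$ largest supporting sets, one for each candidate, sum to at most $N+\binom{\ell+1}2D$. Averaging over the curves and dividing by $(\ell+1)N$ gives
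\[
\alpha-2\omega\le\frac1{\ell+1}+\frac{\ell D}{2N}\le\frac1{\ell+1}+\frac\omega2 .
\]
This contradicts $\alpha-2\omega=\frac1{\ell+1}+\omega$.

\emph{Step 2: many nodes are good.} Call the node $(p,i)$ \emph{good} if $S(g^p)\le2C_0b^\nu/\omega$ and the network error at $\gamma_{g^p}(z_i)$ is at most $\delta$. By Lemma \ref{le:curve} and Markov's inequality, each node is good with probability at least $\alpha-C_0/b-\omega/2\ge\alpha-\omega$. The fractions of good nodes on different curves are independent and lie in $[0,1]$. By Hoeffding's inequality, with probability at least $1-e^{-2P\omega^2}\ge1-\beta$,
\begin{equation}\label{many}
\text{at least }(\alpha-2\omega)PN\text{ nodes are good.}
\end{equation}
No independence is needed between nodes on the same curve.

\emph{Step 3: good nodes extrapolate correctly.} Suppose that $(p,i)$ is good for every $i\in I$. The function $z\mapsto\cG(\gamma_{g^p}(z))$ is then holomorphic and bounded by $M_b$ in $|z|<\varrho$, and equals $\cG(v)$ at $z=1$. By Cauchy's estimates and $\varrho\ge2$, its Taylor polynomial of degree $D$ has error at most $M_b(z/\varrho)^D$ for $z\in[0,1]$. Lagrange extrapolation reproduces this polynomial exactly.

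The nodes are at least $h/N$ apart, so the absolute values of the weights in \eqref{cand} sum to at most
\[
\Big(\frac Nh\Big)^D\sum_{i=0}^D\frac1{i!\,(D-i)!}=\frac{(2N/h)^D}{D!}\le\Big(\frac{C_1}h\Big)^D .
\]
Consequently,
\[
\|y_{p,I}-\cG(v)\|\le\Big(\frac{C_1}h\Big)^D\Big(\delta+M_b\frac{h^D}{\varrho^D}\Big)+\frac{M_b}{\varrho^D}
\le(2C_1)^D\big(\delta b^{\chi D}+2M_bb^{-rD}\big).
\]
By \eqref{DNP}, $\delta^{-1/(r+\chi)}\le b^D\le b\,\delta^{-1/(r+\chi)}$. Hence the right-hand side is at most $\iota_0$.

\emph{Step 4: a correct candidate survives.} Assume \eqref{many}. Since $(\alpha-2\omega)N>\omega N\ge D$, some curve has $D+1$ good nodes. By Step 3, they give a candidate $y^*$ within $\iota_0$ of $\cG(v)$. Again by Step 3, on every curve the set of good nodes supports $y^*$. So $y^*$ has score at least $\alpha-2\omega$, and some kept candidate is within $4\iota_0$ of it.

\emph{Step 5: rates.} For small $\delta$, $b=L^{1/(2\nu)}$ exceeds $b_0$. Then $D=O(L/\ln L)$ and $\ln(b^\chi+2M_b)=O(\sqrt L)$, and \eqref{rates} follows from \eqref{DNP} and \eqref{iota0}.
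\end{proof}

Steps b)--d) take $O(P^28^N)$ scalar operations, linear operations on network outputs, and distance evaluations. Under \eqref{rates}, with $\alpha$ and $\beta$ fixed, this is $\delta^{-o(1)}$.

\subsection{From an $L^2$ kernel to a feedback gain}
The feedback \eqref{F} involves boundary values of $k$ and $k_x$, which an $L^2(\cT)$ approximation does not control. We avoid them by using the last identity in \eqref{inter}. Set
\begin{equation}\label{Jt}
J=\big\lceil(24\Gamma(|q|+\Gamma))^2\big\rceil,\qquad\vartheta=\tfrac12\big(24\Gamma^2(\pi^2J^2+\Lambda)\big)^{-2},\qquad\iota^*=\frac{\vartheta^{3/2}}{34\Gamma}.
\end{equation}
Let $\Pi$ be the orthogonal projection onto the span of $\cos(i\pi x)$, $0\le i<J$, and let
\[
\cD\varphi=\frac1{\vartheta^2}\int_{1-\vartheta}^1\big(\varphi(x)-\varphi(x-\vartheta)\big)\,dx .
\]
Given any $\hat k\in L^2(\cT)$, first project it onto the ball of radius $\Gamma-1$. By \eqref{kb}, this does not increase its distance to $k$. Let $\hat T$ be the transformation \eqref{T} with the projected kernel, so that $\|\hat T\|\le\Gamma$. Define
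\begin{equation}\label{Fhat}
\hat Fu=q\,(\Pi u)(1)-\cD\hat T\Pi u=\int_0^1\hat K(y)u(y)\,dy .
\end{equation}

\begin{lema}\label{le:gain}
For every $\hat k$, the gain $\hat K$ is a cosine polynomial of degree less than $J$, and
\[
\|\hat K\|\le\bar K:=|q|\sqrt{2J}+\sqrt2\,\Gamma\vartheta^{-3/2}.
\]
If $\|\hat k-k\|\le\iota^*$, then $|\hat Fu-Fu|\le\|u\|_{H^1}/(8\Gamma)$ for all $u\in H^1(0,1)$.
\end{lema}
\begin{proof}
We have $\hat F=\hat F\Pi$, $|(\Pi u)(1)|\le\sqrt{2J}\|u\|$ and $|\cD\varphi|\le\sqrt2\vartheta^{-3/2}\|\varphi\|$. These give the first claim.

Since $(\Pi u)'$ vanishes at both ends, \eqref{inter} gives $F\Pi u=q(\Pi u)(1)-(T\Pi u)'(1)$. Thus
\[
\hat Fu-Fu=\cD(T-\hat T)\Pi u+\big[(T\Pi u)'(1)-\cD T\Pi u\big]-F(u-\Pi u).
\]
The first term is at most $\sqrt2\vartheta^{-3/2}\iota^*\|u\|$ in absolute value.

For $\varphi\in H^2$, $\cD\varphi$ is a weighted average of $\varphi'$ over $[1-2\vartheta,1]$, so $|\cD\varphi-\varphi'(1)|\le\sqrt{2\vartheta}\|\varphi''\|$. By \eqref{inter} and \eqref{Tb}, the second term is at most $\sqrt{2\vartheta}\,\Gamma(\pi^2J^2+\Lambda)\|u\|$.

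The orthonormal cosine coefficients $u_i$ of $u$ satisfy $\sum_i(\pi i)^2u_i^2=\|u_x\|^2$. Since $\sum_{i\ge J}i^{-2}\le2/J$, both $\|u-\Pi u\|$ and $|(u-\Pi u)(1)|$ are at most $J^{-1/2}\|u_x\|$. By \eqref{kb}, the third term is at most $(|q|+\Gamma)J^{-1/2}\|u_x\|$.

By \eqref{Jt}, each of the three bounds is at most $\|u\|_{H^1}/(24\Gamma)$.
\end{proof}

\section{Event-Triggered Self-Corrected Boundary Control Design}\label{sec4}

Apply Theorem \ref{th:corr} to $\cG=\cK$, with $c_0=3/\varepsilon$. By \eqref{rates}, we can fix $\delta^*>0$ and the corresponding $b\ge b_0$ so that
\begin{equation}\label{dstar}
5\iota_0\le\iota^*\quad\text{for }\delta=\delta^*.
\end{equation}
This threshold depends only on $\varepsilon,q,\bar\lambda,\sigma,\mu,\cB,\alpha$.

The controller runs the corrector at $v=\lambda+c$ with the given network $\hat\cK$ and $\delta=\delta^*$. It tries the listed kernels in order. If the list is exhausted, it makes a new, independent run. The runs do not depend on the state, and computing time is neglected, as in \cite{YWD}.

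Let $t_0=0$, and let $\hat F$ be the feedback \eqref{Fhat} built from the kernel in use. For $t\in[t_j,t_{j+1})$, the input and the holding error are
\begin{equation}\label{Ud}
U(t)=U_d:=\hat Fu[t_j],\qquad d(t)=\hat Fu[t]-U_d .
\end{equation}
The dynamic variable is of the type used in \cite{RDEK,YWD}, with the opposite sign convention. It is continuous, starts from $m(0)>0$, and satisfies
\begin{equation}\label{m}
\dot m=-2\sigma m-\lambda_dd^2+Y,\qquad Y(t)=\|u[t]\|^2+u(1,t)^2,\qquad\lambda_d=96\Gamma^2 .
\end{equation}
Define $\Omega(t)=\|u[t]\|^2+m(t)$, $Z(t)=e^{2\sigma t}\Omega(t)$, and the constants
\begin{gather}
C_d=\bar K\big(\varepsilon\sqrt{2J}(1+\bar K+|q|)+\varepsilon\pi^2J^2+\bar\lambda\big),\qquad
\tau=\frac1{C_d^2+2C_d+2\sigma+\lambda_d},\label{tau}\\
\Upsilon=(1+\varepsilon/24)(1+24\Gamma^4/\varepsilon).\label{Ups}
\end{gather}
Suppose that the kernel in use was installed at the event time $t_{\rm in}$. With the convention $\inf\emptyset=\infty$, the triggering mechanism is as follows.
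\begin{enumerate}
\item[a)] The kernel is \emph{rejected} at $t^\dagger=\inf\{t\ge t_{\rm in}:Z(t)\ge2\Upsilon Z(t_{\rm in})\}$.
\item[b)] The next event time is
\begin{equation}\label{trig}
t_{j+1}=\min\big\{\inf\{t>t_j:d(t)^2\ge m(t)\},\ t^\dagger+\tau\big\}.
\end{equation}
\item[c)] At the first event at or after $t^\dagger$, the next kernel is installed before the input is updated.
\end{enumerate}

\section{Main Result}\label{sec5}

\begin{thme}\label{th:main}
Let Assumption \ref{as:mu} hold, and let $\alpha\in(0,1]$, $\ell=\lfloor1/\alpha\rfloor$ and $\sigma>0$. There is $\Theta>1$, depending only on $\varepsilon,q,\bar\lambda,\sigma$, such that the following holds whenever $0<\beta\le\frac12\Theta^{-\ell}$. Let $\hat\cK$ be any network that is $(\delta^*,\alpha)$-accurate for $\cK$, with $\delta^*$ as in \eqref{dstar}. Then, for every $\lambda$ satisfying Assumption \ref{as:plant}, the plant \eqref{p1}--\eqref{p2} under the controller of Section \ref{sec4} has the following properties. Probabilities refer only to the controller's own random draws.
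\begin{enumerate}
\item[1)] For every outcome of the draws, every $u[0]\in L^2(0,1)$ and every $m(0)>0$, the solution exists for all $t\ge0$, $m(t)>0$, and $t_{j+1}-t_j\ge\tau$.
\item[2)] There is a random variable $\Xi$, not depending on the initial conditions, such that $\E\,\Xi\le2\Theta^\ell$ and
\[
\|u[t]\|^2+m(t)\le\Xi\,e^{-2\sigma t}\big(\|u[0]\|^2+m(0)\big),\qquad t\ge0 .
\]
In particular, the state decays at rate $\sigma$ almost surely and in mean square.
\item[3)] The expected number of runs of the corrector over $[0,\infty)$ is at most two. With probability at least $1-\beta$, there is one run and the kernel is replaced at most $\ell-1$ times, hence never if $\alpha>1/2$.
\end{enumerate}
\end{thme}

The hypothesis on the network can be verified from data. Say that a network \emph{passes} a sample if its $L^2(\cT)$ error is at most $\delta^*$ on each member of the sample.

\begin{coro}\label{co:data}
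Fix a family of at most $2^B$ networks, and then draw $n$ independent samples from $\mu$. With probability at least $1-2^B\alpha^n$, every network of the family that passes the sample satisfies the conclusions of Theorem \ref{th:main} for all plants of the class.
\end{coro}
\begin{proof}
A network that is not $(\delta^*,\alpha)$-accurate passes with probability at most $\alpha^n$. Take a union bound, as in \cite{BEHW}, and apply Theorem \ref{th:main}.
\end{proof}
For a fresh test set, $B=0$. With $\alpha=3/4$, fifty test plants give confidence $1-(3/4)^{50}>1-10^{-6}$. With $\alpha=1/100$ and the corresponding threshold $\delta^*$, a single test plant gives confidence $99\%$. For an architecture whose weights are stored in $B$ bits, the corollary applies to the training set itself, and $n$ proportional to $B$ suffices.

\subsection{Proof of property 1 of Theorem \ref{th:main}}
Between events the input is constant. Subtracting $U_d(x^2-1)/2$ from $u$ gives a parabolic equation with a self-adjoint generator, homogeneous boundary conditions and constant forcing. So the solution is unique, continuous in $L^2$, and locally square integrable in $H^1$. On $(t_j,t_{j+1})$ it is $C^1$ in $L^2$ and continuous in $H^2$. By \eqref{trace}, $Y$ is locally integrable, so $m$ is well defined.

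Suppose that $m(t_j)>0$. Since $d(t_j)=0$, \eqref{trig} gives $d^2\le m$ on $[t_j,t_{j+1})$. Hence $\dot m\ge-(2\sigma+\lambda_d)m$, and $m$ stays positive up to and including the next event.

By Lemma \ref{le:gain}, $\hat K'(0)=\hat K'(1)=0$, $|\hat K(1)|\le\sqrt{2J}\bar K$ and $\|\hat K''\|\le\pi^2J^2\bar K$. Integration by parts gives
\[
\dot d=\varepsilon\hat K(1)\big(\hat Fu-d-qu(1,t)\big)+\int_0^1(\varepsilon\hat K''+\lambda\hat K)u\,dy ,
\]
so $|\dot d|\le C_d(|d|+\sqrt Y)$. The ratio $\psi=d^2/m\in[0,1]$ then satisfies
\begin{align*}
\dot\psi&=\frac{2d\dot d}m+2\sigma\psi+\lambda_d\psi^2-\frac{\psi Y}m\\
&\le(2C_d+2\sigma)\psi+\lambda_d\psi^2+2C_d\sqrt{\frac{\psi Y}m}-\frac{\psi Y}m\le\frac1\tau ,
\end{align*}
because the last two terms sum to at most $C_d^2$. Thus $\psi$ needs time at least $\tau$ to rise from $0$ to $1$.

The kernel used on $[t_j,t_{j+1})$ has $t^\dagger>t_j$. For a newly installed kernel this holds because $Z$ is continuous and positive, and otherwise it holds by rule c). So the second entry in \eqref{trig} also exceeds $t_j+\tau$. Induction on $j$ proves property 1. The accuracy of the network was not used.

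\subsection{Proof of properties 2 and 3 of Theorem \ref{th:main}}
\begin{lema}\label{le:good}
A kernel with $\|\hat k-k\|\le\iota^*$ is never rejected.
\end{lema}
\begin{proof}
While it is in use, \eqref{target} holds with $w_x(1,t)=(\hat Fu-Fu)-d$. Lemma \ref{le:gain} and \eqref{Tb} give $|\hat Fu-Fu|\le\frac14\|w\|_{H^1}$. Using $c=\sigma+\varepsilon$, \eqref{trace} and Young's inequality, between events we have
\begin{align*}
\frac12\frac d{dt}\|w\|^2&\le-\sigma\|w\|^2-\varepsilon\|w\|_{H^1}^2+\varepsilon\sqrt2\,\|w\|_{H^1}\Big(\frac14\|w\|_{H^1}+|d|\Big)\\
&\le-\sigma\|w\|^2-\frac\varepsilon4\|w\|_{H^1}^2+2\varepsilon d^2 .
\end{align*}
Also $Y\le3\|u\|_{H^1}^2\le12\Gamma^2\|w\|_{H^1}^2$. Therefore the Lyapunov function $V=\frac{24\Gamma^2}\varepsilon\|w\|^2+m$ satisfies
\[
\dot V\le-2\sigma V+(96\Gamma^2-\lambda_d)d^2+Y-12\Gamma^2\|w\|_{H^1}^2\le-2\sigma V .
\]
It is continuous at events. By \eqref{Tb}, $\Omega\le(1+\varepsilon/24)V$ and $V\le(1+24\Gamma^4/\varepsilon)\Omega$. Hence $Z(t)\le\Upsilon Z(t_{\rm in})$ as long as the kernel is in use, and $t^\dagger=\infty$.
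\end{proof}

\begin{lema}\label{le:any}
There is $\Theta>1$, depending only on $\varepsilon,q,\bar\lambda,\sigma$, such that $Z(t)\le\Theta Z(t_{\rm in})$ throughout the use of any kernel.
\end{lema}
\begin{proof}
By \eqref{p1}, \eqref{p2} and \eqref{m},
\[
\dot\Omega\le-2\varepsilon\|u_x\|^2+2\bar\lambda\|u\|^2+2\varepsilon u(1,t)\big(U_d-qu(1,t)\big)+Y .
\]
Since $U_d=\hat Fu-d$ and $d^2\le m$, we have $U_d^2\le2\bar K^2\|u\|^2+2m$. Thus $\dot\Omega\le-2\varepsilon\|u_x\|^2+C(\Omega+u(1,t)^2)$. The first inequality in \eqref{trace} and Young's inequality absorb the boundary term. This gives $\dot\Omega\le C_2\Omega$, where $C$ and $C_2>0$ depend only on $\varepsilon,q,\bar\lambda,\bar K$.

Up to $t^\dagger$ we have $Z\le2\Upsilon Z(t_{\rm in})$, and after $t^\dagger$ the kernel stays in use for at most $\tau$. So $\Theta=2\Upsilon e^{(C_2+2\sigma)\tau}$ works.
\end{proof}

We may regard an infinite sequence of independent runs as drawn in advance. Let $G$ be the index of the first run whose list contains a kernel within $\iota^*$ of $k$. It does not depend on the initial conditions. Theorem \ref{th:corr} and \eqref{dstar} give $\Pr(G\ge n)\le\beta^{n-1}$.

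By Lemma \ref{le:good}, the controller never moves past that kernel. So it uses at most $G$ runs and at most $\ell G$ kernels. Since $Z$ is continuous, Lemma \ref{le:any} yields $Z(t)\le\Xi Z(0)$ for all $t\ge0$, where $\Xi=\Theta^{\ell G}$. Moreover,
\[
\E\,\Xi\le\sum_{n\ge1}\Theta^{\ell n}\beta^{n-1}\le2\Theta^\ell .
\]
This is property 2. Property 3 follows from $\E G\le1/(1-\beta)\le2$ and $\Pr(G=1)\ge1-\beta$. \qed

\section{Lower Bounds and Examples}\label{sec6}

\subsection{Lower bounds for correctors}
An algorithm that knows \eqref{ker} can ignore the network and solve the equations. Lower bounds therefore concern algorithms that, like ours, use only analyticity and growth.

Fix $c_0\ge2$, and let $\mathcal E$ be the class of operators of Section \ref{sec3} with $M(\rho)=e^{c_0(1+\rho)}$. Consider an algorithm, possibly randomized and adaptive, that evaluates a network at most $Q$ times and returns a finite list. Call it an $(\iota,\alpha)$-\emph{corrector} if, for every $\cG\in\mathcal E$ and every $(0,\alpha)$-accurate network, the list contains an element within $\iota$ of $\cG(0)$ with probability at least $1-\frac1{2\ell}$, where $\ell=\lfloor1/\alpha\rfloor$. For small $\iota$, Theorem \ref{th:corr} with $\delta=\iota^{2/\theta}$ provides one with lists of length at most $\ell$ and $Q=O(\ln(1/\iota)/\ln\ln(1/\iota))$.

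\begin{thme}\label{th:low}
Let Assumption \ref{as:mu} hold and let $0<\iota\le1/2$.
\begin{enumerate}
\item[1)] No $(\iota,\alpha)$-corrector is deterministic.
\item[2)] No $(\iota,\alpha)$-corrector always returns fewer than $\ell$ elements.
\item[3)] For fixed $\alpha<1$, an $(\iota,\alpha)$-corrector with lists of length at most $\ell$ needs
\[
Q\ge(1-o(1))\frac{\ln(1/\iota)}{\ln\ln(1/\iota)}\qquad\text{as }\iota\to0 .
\]
\end{enumerate}
\end{thme}
\begin{proof}
1) Run a deterministic algorithm on the zero network, and choose a unit vector $y$ orthogonal to its list. Let $\cG\equiv y$. Let $\hat\cG$ equal $0$ at the evaluated points and $y$ elsewhere. As $\mu$ has no atoms, $\hat\cG$ is $(0,1)$-accurate. The algorithm returns the same list, whose error is at least one.

2) Partition $L^2(0,1)$ into $\ell$ Borel sets of measure $1/\ell\ge\alpha$. Let $\hat\cG$ take orthonormal values $y_1,\dots,y_\ell$ on these sets. It is $(0,\alpha)$-accurate for each constant operator $\cG\equiv y_i$. A list of fewer than $\ell$ elements is within $1/2$ of at most $\ell-1$ of the $y_i$. So for some $i$ the algorithm fails with probability at least $1/\ell$.

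3) We may assume $Q\ge1$. Choose $a\in(0,1]$ with $\mu\{v:|v_1|<a\}\le1-\alpha$, and a unit vector $y$. Let $X=(X_0,\dots,X_Q)$ be a standard Gaussian vector, and put
\[
\cG(v)=\sum_{n=0}^Q\frac{X_nv_1^n}{n!}\,y,\qquad\hat\cG(v)=\mathbf 1_{\{|v_1|\ge a\}}\,\cG(v).
\]
This network is $(0,\alpha)$-accurate. By Chebyshev's inequality, with probability at least $11/12$ we have $|X_n|\le4\cdot2^n$ for all $n$. In that case $\|\cG(v)\|\le4e^{2\|v\|}$, so $\cG\in\mathcal E$. The corrector therefore succeeds with overall probability at least $11/24>1/3$.

Condition on its random draws and on the answers it receives. These answers impose at most $Q$ linear constraints on $X$, namely the values of the polynomial at points $x_i$ with $|x_i|\ge a$. Each constraint is determined by the earlier answers. By successive conditioning, $X$ is Gaussian with covariance equal to the orthogonal projection onto the common null space of the constraints. This space contains the vector $X^0$ defined by
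\[
\sum_{n=0}^Q\frac{X_n^0x^n}{n!}=\prod_i\Big(1-\frac x{x_i}\Big).
\]
Here $X_0^0=1$ and $|X_n^0|\le n!\binom Qna^{-n}\le(Q/a)^Q$. So the conditional standard deviation of $X_0$ is at least $(a/Q)^Q/\sqrt{Q+1}$.

Since $\cG(0)=X_0y$, success requires $X_0$ to lie in one of at most $\ell$ given intervals of length $2\iota$. Bounding the Gaussian density gives
\[
\tfrac13\le\ell\,\iota\,\sqrt{Q+1}\,(Q/a)^Q .
\]
Taking logarithms proves the claim.
\end{proof}
Part 2 explains why the trigger takes part in the selection. When $\alpha\le1/2$, the network and the analyticity of the operator do not determine a single kernel.

\subsection{Examples}
\emph{The benchmark plant.} The example simulated in \cite{YWD} has $\varepsilon=1$, $q=10$ and $\lambda(x)=50\cos(8\arccos x)$. It lies outside the condition $q>\max\lambda/(2\varepsilon)+1/2$ assumed there. Since $\lambda$ is a polynomial, it satisfies Assumption \ref{as:plant} in the cosine basis. Theorem \ref{th:main} thus applies to it for every $\sigma>0$. Changing $\sigma$ changes the threshold $\delta^*$, but not the operator to be learned or the training law.

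\emph{Training on stable plants only.} Let $\mu(\mathcal A)>0$. Accuracy with probability $\alpha'$ under the conditional law $\mu(\cdot\mid\mathcal A)$ implies accuracy with probability $\alpha'\mu(\mathcal A)$ under $\mu$. For $q>0$ and Gaussian $\xi_j$, take $\mathcal A$ to be a small $L^2$ ball about zero. It has positive measure, and all its plants are open-loop stable. A network that is sufficiently accurate on these plants therefore suffices to stabilize every unstable plant of the class.

\emph{Reactivity known only through a parameter.} Let $\lambda=\Phi(v)$, where $v\in\cB$ is measured. Suppose that $\Phi$ is holomorphic on complex $L^2(0,1)$, real on real inputs, and bounded on bounded sets. Let the network be trained for $\cG(v)=\cK(\Phi(v)+c)$. For a fixed large $b$, \eqref{iota0} gives $\iota_0\le C\delta^{\theta/2}$, so \eqref{dstar} can again be met. Running the corrector at $v$, the proof of Theorem \ref{th:main} applies unchanged to every such $\lambda$ that is $C^1$ and bounded by $\bar\lambda$. The controller needs only a bound on the growth of $\Phi$, not $\Phi$ itself. With $\xi_1$ uniform and $\gamma$ an affine function of $v_1$, this covers the Chebyshev families $50\cos(\gamma\arccos x)$ of the kind used for training in \cite{KBS}, including values of $\gamma$ outside the training interval.

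\section{Conclusion}\label{sec7}
For the training laws of Assumption \ref{as:mu}, uniform accuracy of the neural operator is not needed for event-triggered backstepping. A sufficiently small $L^2$ kernel error on any fixed positive fraction of random plants gives a prescribed decay rate and a uniform dwell time for every plant of the class, and a few test samples verify this hypothesis. The constants are conservative. We report no simulations and do not claim that the corrector is faster than a numerical solver at practical accuracies. Nor do we claim that the exponent $\theta$ or the threshold $\delta^*$ is optimal. Output feedback and time-varying reactivities are not treated.

\end{document}
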